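# Sharp error rates for bootstrapped apprenticeship learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of estimating an expert's expected feature values, and the reward that maximum margin planning derives from them, given $M$ demonstrations. Boularias and Chaib-draa bounded both errors at the Monte Carlo rate $M^{-1/2}$, and proposed to reduce them by using the known dynamics and the optimality of the expert. We determine how large this reduction can be. For every Markov decision process with $k$ reward features, and for all reward directions outside a set of measure $\rho$, our estimator has error $O(\sqrt{k\log(M/\rho)}/M)$, plus a term due to the finite length of the demonstrations. The bound does not depend on the numbers of states and actions, and the estimator keeps the Monte Carlo rate for every expert. For $k\ge3$ we prove a matching lower bound, including the logarithm. In particular, the exceptional set cannot be removed. For $k=2$, the rate is $1/M$ for every uniquely optimal expert.

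**Keywords:** Imitation learning, Inverse reinforcement learning, Bootstrapping, Minimax rates

## 1. Introduction

Showing a robot how to perform a task is often easier than writing a reward function for it, but each demonstration takes an expert's time. Many apprenticeship learning algorithms summarize the demonstrations by one vector, the expected discounted values of $k$ reward features [1,11,15]. The number of demonstrations they need is governed by how well this vector can be estimated.

The usual estimate is an average over $M$ trajectories. Boularias and Chaib-draa [3, Theorems 1–3] gave a Hoeffding bound on its error, and deduced a bound on the error of the reward learned by maximum margin planning (MMP). Reaching a feature error $\epsilon$ in this way takes on the order of $\epsilon^{-2}$ trajectories. They then proposed *bootstrapping*: if the dynamics are known and the expert is optimal for some linear reward, most of the expert's behavior might be calculated rather than sampled. Their experiments support this idea, but their theorems give no faster rate.

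Later work obtained errors of order $1/M$ for deterministic experts. Rajaraman et al. [10] and Swamy et al. [14] simulate the expert where its action is known, and use the demonstrations only for the remainder. The tabular bounds grow polynomially with the number of states. This number can be replaced by the dimension of a linear policy class [8], or by the logarithm of the size of a policy class [5]. A linear *reward* does not provide a small policy class: we show that, with three features, the optimal policies can realize all binary action patterns on arbitrarily many states. For regularized inverse reinforcement learning, Schlaginhaufen and Kamgarpour [12] prove fast rates for the squared parameter error, which correspond to $M^{-1/2}$ in norm.

Optimality has also been used to bound the learner's loss under the expert's own reward, in small MDPs [9] and in online inverse optimization [6]. That loss is a single linear function of the feature error. The analysis of [3] needs the whole vector, as does any guarantee that holds for all rewards at once. Our lower bound comes from decisions that hardly affect the expert's own reward.

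In this paper, we find the best possible accuracy for the whole vector. Scale the features so that their discounted sums have norm at most one. Let $H$ be the length of a demonstration and $\gamma\ge1/2$ the discount factor, and allow a small fraction $\rho$ of the reward directions to be excluded. Up to absolute constants, the optimal error in the worst MDP is

$$
\gamma^H+\min\left\{\frac1{\sqrt M},\ \frac{\sqrt{k\log(M/\rho)}}{M}\right\}\quad(k\ge3),
\qquad\qquad
\gamma^H+\frac1M\quad(k=2). \tag{1}
$$

Bootstrapping therefore reduces the number of examples from $\epsilon^{-2}$ to about $\sqrt k/\epsilon$, in every MDP and for nearly every optimal expert. With three or more features, there are also optimal experts for which it gains nothing. The same rates, divided by the regularization parameter, bound the reward error of MMP.

Our estimator builds on known tools: martingale control variates [7], learning them from data [16], sample splitting as in [10,14], and spherical smoothing [4]. Our lower bound uses a sum of unobserved signs, as in [9]. The new step in the upper bound is that smoothed optimal value functions provide a small family of accurate control variates, even when the family of optimal policies is very large. The new step in the lower bound is to store many signs in each reward weight without revealing them in the demonstrations.

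Sections 2 and 3 give the background. Section 4 presents the estimators and their guarantees. Section 5 proves the lower bounds and the bound on the reward error. We end with a discussion of limitations and open questions.

## 2. Background

A finite Markov decision process without a reward (MDP\R) is a tuple $(\mathcal S,\mathcal A,T,\alpha,\gamma)$, with transition probabilities $T(s,a,s')$, initial distribution $\alpha$ and discount factor $\gamma\in(0,1)$. Rewards have the form $w^Tf(s,a)$, where $f(s,a)\in\mathbb R^k$ and $k\ge2$. Norms are Euclidean, and we scale the features so that

$$\|f(s,a)\|\le1-\gamma .$$

For features of norm at most $B$, all feature errors below are multiplied by $B/(1-\gamma)$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

The expected feature vector of a policy $\pi$ is $\nu_\pi=\mathbb E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t)$. These vectors form a polytope $Q$ in the unit ball. Let $v_s(w)$ be the optimal value of state $s$ under weights $w$, and let

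$$h(w)=\sum_s\alpha(s)v_s(w)=\max_{\nu\in Q}w^T\nu .$$

The functions $v_s$ and $h$ are convex, positively homogeneous and 1-Lipschitz. By the Bellman equation, the gap

$$\sigma_{s,a}(w)=v_s(w)-w^Tf(s,a)-\gamma\sum_{s'}T(s,a,s')v_{s'}(w)$$

is nonnegative. We write $\nu_E$ for the feature vector of the expert's policy $\pi^E$, which may be stochastic. Telescoping along a trajectory of the expert shows that its regret under any weights $w$ is

$$D(w):=h(w)-w^T\nu_E=\mathbb E_{\pi^E}\sum_{t\ge0}\gamma^t\sigma_{s_t,a_t}(w). \tag{2}$$

The function $D$ is 2-Lipschitz. The expert is *optimal for $w$* if $D(w)=0$.

## 3. Apprenticeship learning

### 3.1. Maximum margin planning

Given a deviation cost $l(s,a)$, let $V_l(w)$ be the optimal value under the reward $w^Tf+l$. With linear slack and regularization $\lambda>0$, MMP [11] maps a feature vector $\nu$ to

$$w(\nu)=\arg\min_w\Big\{V_l(w)-w^T\nu+\frac\lambda2\|w\|^2\Big\}. \tag{3}$$

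As in [3, Section 4.2], the reward error of an estimate $\hat\nu$ is $\Delta w=w(\hat\nu)-w(\nu_E)$, with the same $l$ in both terms.

### 3.2. Estimation of the expected feature values

The learner knows the MDP\R and the features. It receives $M\ge2$ independent trajectories $(s_0,a_0,\dots,s_{H-1},a_{H-1})$ of the expert, where $H\geq1$. Optimality depends only on the direction of $w$, so we take $w$ on the unit sphere, equipped with the uniform probability measure. For $0<\rho\le1/2$, define

$$\mathcal R(k,M,H,\gamma,\rho)=\sup_{\text{MDP}\backslash\text R,\ f}\ \ \inf_{\hat\nu,\ \mathcal B}\ \ \sup_{\substack{w\notin\mathcal B\\ \pi^E\text{ optimal for }w}}\mathbb E\|\hat\nu-\nu_E\|. \tag{4}$$

Here $\hat\nu$ ranges over all estimators, and $\mathcal B$ over the subsets of the sphere of measure at most $\rho$. The numbers of states and actions are unrestricted.

## 4. Analytical bootstrapping of the expected feature values

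### 4.1. Correcting a guess with the demonstrations

A *guide* is a function $\Phi:\mathcal S\to\mathbb R^k$ with $\|\Phi(s)\|\le2$ for all $s$. It is a guess of the features that the expert will accumulate from each state. Its prediction and its residual are

$$\bar\Phi=\sum_s\alpha(s)\Phi(s),\qquad r_\Phi(s,a)=f(s,a)+\gamma\sum_{s'}T(s,a,s')\Phi(s')-\Phi(s).$$

On a demonstration, write $f_t=f(s_t,a_t)$ and $r_t=r_\Phi(s_t,a_t)$. The *mismatch* of the guide and its mean are

$$e_\Phi=\min\Big\{1,\sum_{t<H}\gamma^t\|r_t\|\Big\},\qquad L(\Phi)=\mathbb E\,e_\Phi .$$

Let $\tau$ be the first $t<H$ with $\sum_{j\le t}\gamma^j\|r_j\|>1$, and let $\tau=H$ if there is none. We use the residuals before $\tau$ and the observed features afterwards:

$$Y_\Phi=\sum_{t<\tau}\gamma^tr_t+\mathbf 1\{\tau<H\}\Big(\sum_{t=\tau}^{H-1}\gamma^tf_t-\gamma^\tau\Phi(s_\tau)\Big). \tag{5}$$

**Lemma 1.** *For every expert and every guide, $\|Y_\Phi\|\le4e_\Phi$ and $\|\bar\Phi+\mathbb EY_\Phi-\nu_E\|\le3\gamma^H$.*

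**Proof.** If $\tau=H$, then $\|Y_\Phi\|\le e_\Phi$. Otherwise $e_\Phi=1$, and the three terms of (5) have norms at most $1$, $1$ and $2$.

For the second claim, continue the trajectory beyond time $H$. The event $\{t<\tau\}$ is determined by $(s_0,a_0,\dots,s_t,a_t)$. Hence

$$\mathbb E\big[\mathbf 1\{t<\tau\}r_t\big]=\mathbb E\big[\mathbf 1\{t<\tau\}\big(f_t+\gamma\Phi(s_{t+1})-\Phi(s_t)\big)\big].$$

Multiplying by $\gamma^t$, summing, and substituting in (5) gives

$$\bar\Phi+\mathbb EY_\Phi=\mathbb E\Big[\sum_{t<H}\gamma^tf_t+\mathbf 1\{\tau=H\}\gamma^H\Phi(s_H)\Big].$$

The right side is within $\gamma^H+2\gamma^H$ of $\nu_E$. □

Thus every guide gives a nearly unbiased estimate, and a small mismatch gives a small variance. The mismatch is observable. Let $S_\Phi$ be its sum over $n$ demonstrations. Since $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb E\exp(S_\Phi)\le\exp\big(2nL(\Phi)\big),\qquad\mathbb E\exp(-S_\Phi)\le\exp\big(-nL(\Phi)/2\big). \tag{6}$$

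### 4.2. Guides from smoothed value functions

Let $\xi$ be uniform on the unit sphere. For $u\in\mathbb R^k$ and $\eta>0$, define

$$\Phi_{u,\eta}(s)=\frac k\eta\,\mathbb E\big[v_s(u+\eta\xi)\,\xi\big]. \tag{7}$$

By the divergence theorem, this is the average of $\nabla v_s$ over the ball of radius $\eta$ around $u$ (see [4]). Its norm is at most one, so $\Phi_{u,\eta}$ is a guide.

**Lemma 2.** *For every expert, $L(\Phi_{u,\eta})\le(k/\eta)\,\mathbb E\,D(u+\eta\xi)$.*

**Proof.** Since $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=I/k$, we have $f(s,a)=(k/\eta)\,\mathbb E[((u+\eta\xi)^Tf(s,a))\,\xi]$. Therefore

$$r_{\Phi_{u,\eta}}(s,a)=-\frac k\eta\,\mathbb E\big[\sigma_{s,a}(u+\eta\xi)\,\xi\big].$$

The gaps are nonnegative, so this vector has norm at most $(k/\eta)\,\mathbb E\,\sigma_{s,a}(u+\eta\xi)$. Take the discounted sum along a trajectory of the expert and apply (2). □

The guide need not predict the expert's actions. It is enough that the expert's average regret at distance $\eta$ be much smaller than $\eta$. For most directions, this regret is of order $\eta^2$.

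**Lemma 3.** *For every $\eta>0$ there is a set $\mathcal B_\eta$ of measure at most $\rho$, independent of the expert, such that every unit vector $w\notin\mathcal B_\eta$ satisfies*

$$\mathbb E\,D(w+\eta\xi)\le D(w)+\frac{\eta^2}{2\rho}.$$

**Proof.** The difference $\mathbb ED(w+\eta\xi)-D(w)$ equals $\mathbb Eh(w+\eta\xi)-h(w)$. It does not involve the expert, and it is nonnegative by convexity.

Now let $w$ be uniform on the sphere and independent of $\xi$. The law of $w+\eta\xi$ is invariant under rotations, so homogeneity gives

$$\mathbb Eh(w+\eta\xi)=\mathbb E\|w+\eta\xi\|\cdot\mathbb Eh(w).$$

We have $\mathbb E\|w+\eta\xi\|\le\sqrt{1+\eta^2}\le1+\eta^2/2$. Also $0\le\mathbb Eh(w)\le1$, where the first inequality follows from $h(w)+h(-w)\ge0$. The difference thus has mean at most $\eta^2/2$, and Markov's inequality completes the proof. □

### 4.3. The bootstrapped estimator

**Algorithm 1.** Bootstrapping with smoothed guides.

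*Input:* the MDP\R, the features, $M$ demonstrations, and $\rho\in(0,1/2]$.

1. For each scale $\eta=2^j\rho/M\le1$, $j=0,1,\dots$, take an $\eta^2$-net of the unit sphere with at most $(3/\eta^2)^k$ points. Form the guide $\Phi_{u,\eta}$ for each point $u$ of the net.
2. Select a guide $\hat\Phi$ with the smallest total mismatch on the first $\lfloor M/2\rfloor$ demonstrations.
3. Let $\hat\nu$ be the prediction of $\hat\Phi$ plus the average of $Y_{\hat\Phi}$ over the other demonstrations.

*Output:* $\hat\nu$.

The guarantee also covers near-optimal experts, without knowledge of their regret. For $\kappa\ge0$, put

$$\Lambda_\kappa=\min\Big\{1,\ \frac{k\log(M/\rho)}M+k\sqrt{\kappa/\rho}\Big\}.$$

**Theorem 1.** *Fix the MDP\R, the features, $M$, $\rho$ and $\kappa\ge0$. There is a set $\mathcal B$ of measure at most $\rho$ with the following property. If $D(w)\le\kappa$ for some unit vector $w\notin\mathcal B$, then for every $x>0$, with probability at least $1-4e^{-x}$, Algorithm 1 satisfies*

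$$\|\hat\nu-\nu_E\|\le3\gamma^H+C\Big(\sqrt{\frac{\Lambda_\kappa x}M}+\frac xM\Big). \tag{8}$$

*For an arbitrary expert, (8) holds with $1$ in place of $\Lambda_\kappa$.*

**Proof.** Let $\Phi^*$ minimize $L$ among the guides of step 1. We first show that

$$L(\Phi^*)\le3k/M+5k\sqrt{\kappa/\rho}. \tag{9}$$

If $\kappa>\rho$, this holds with $\mathcal B=\emptyset$ because $L\le1$. Otherwise, let $\eta$ be the largest scale not exceeding $\max\{\rho/M,\sqrt{\kappa\rho}\}$, so that $\eta\ge\sqrt{\kappa\rho}/2$. Set $\mathcal B=\mathcal B_\eta$, and take a net point $u$ with $\|u-w\|\le\eta^2$. Lemmas 2 and 3 and the Lipschitz property of $D$ give

$$L(\Phi_{u,\eta})\le\frac k\eta\Big(\kappa+\frac{\eta^2}{2\rho}+2\eta^2\Big)\le\frac{k\kappa}\eta+\frac{3k\eta}\rho,$$

which implies (9).

The number of guides is $N\le2(3M^2/\rho^2)^k$. Let $n_1,n_2\ge M/3$ be the sizes of the two groups of demonstrations. Apply (6), Markov's inequality and a union bound to the first group. With probability at least $1-2e^{-x}$,

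$$S_{\Phi^*}\le2n_1L(\Phi^*)+x,\qquad n_1L(\Phi)/2\le S_\Phi+\log N+x\quad\text{for all }\Phi .$$

Since $S_{\hat\Phi}\le S_{\Phi^*}$, it follows that

$$L(\hat\Phi)\le\min\Big\{1,\ 4L(\Phi^*)+\frac{2\log N+4x}{n_1}\Big\}\le C\Big(\Lambda_\kappa+\frac xM\Big). \tag{10}$$

We now use Bernstein's inequality in a Hilbert space [13, Lemma 2]. If $\|Y\|\le B$ almost surely, then with probability at least $1-2e^{-x}$, the average of $n$ independent copies of $Y$ is within

$$2Bx/n+\sqrt{2x\,\mathbb E\|Y\|^2/n}$$

of $\mathbb EY$. Condition on the first group. Lemma 1 gives $\|Y_{\hat\Phi}\|\le4$ and $\mathbb E\|Y_{\hat\Phi}\|^2\le16L(\hat\Phi)$. With probability at least $1-2e^{-x}$, therefore,

$$\|\hat\nu-\nu_E\|\le3\gamma^H+8x/n_2+\sqrt{32L(\hat\Phi)x/n_2}.$$

Substituting (10) proves (8). For an arbitrary expert, use $L(\hat\Phi)\le1$ instead. □

For optimal experts, $\rho$ enters only through a logarithm. Taking $\rho=M^{-10}$, for instance, gives a statistical error of $O(\sqrt{k\log M}/M)$.

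### 4.4. Bootstrapping with two features

In the plane, the guides can be adapted to the polygon $Q$. This removes the logarithm and leaves only finitely many exceptional directions. We assume that $\nu_E$ is a vertex of $Q$. This holds whenever the expert's policy is the only optimal one for some weights, which is the hypothesis of [3, Theorem 5].

**Theorem 2.** *Let $k=2$. There is an estimator such that, whenever $\nu_E$ is a vertex of $Q$ and $x\ge1$,*

$$\Pr\big(\|\hat\nu-\nu_E\|>6\gamma^H+Cx/M\big)\le2e^{-x}.$$

**Proof.** We may assume that $Q$ is not a point. If it is a segment, we regard it as having two edges. For $\phi\in[0,2\pi)$, let $G(\phi)$ be the total length of the edges whose outer normals have angles in $[0,\phi]$. Parametrize the boundary by arc length so that a direction $\phi$ that is not normal to an edge exposes the vertex at position $G(\phi)$. Let $p_j$ be the boundary point at position $j/M$.

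Cut the circle at the multiples of $\pi/2$ and at the jumps of $\lfloor MG\rfloor$. On each resulting open arc $I$, the function $\lfloor MG\rfloor$ has a constant value $j(I)$. At most four arcs share a value. The vertices exposed by directions in $I$ are within $1/M$ of one another and of $p_{j(I)}$.

Let $I$ have endpoints $w_1,w_2$ and angle $\beta\le\pi/2$. Define $\Phi_I(s)$ by the two equations

$$w_i^T\Phi_I(s)=v_s(w_i),\qquad i=1,2.$$

Its components along the orthogonal directions $w_1+w_2$ and $w_1-w_2$ are at most $\sqrt2$ and $1$ in absolute value, so $\Phi_I$ is a guide. By construction, $w_i^T\bar\Phi_I=h(w_i)$ and $w_i^Tr_{\Phi_I}(s,a)=-\sigma_{s,a}(w_i)$. Expanding in the basis dual to $w_1,w_2$ shows that every $z\in\mathbb R^2$ satisfies

$$\|z\|\le\big(|w_1^Tz|+|w_2^Tz|\big)/\sin\beta . \tag{11}$$

Let a vertex $\nu$ be exposed by $w\in I$, and let $\nu_i$ be the vertex exposed by the directions of $I$ close to $w_i$. Then

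$$0\le h(w_i)-w_i^T\nu=w_i^T(\nu_i-\nu)\le(w_i-w)^T(\nu_i-\nu)\le\|w_i-w\|/M .$$

The two right sides sum to at most $\beta/M\le2\sin\beta/M$. We draw two consequences from this and (11).

First, $\|\bar\Phi_I-\nu\|\le2/M$, and so $\|\bar\Phi_I-p_{j(I)}\|\le3/M$. The part of a convex boundary inside a disc of radius $R$ has length at most $2\pi R$. Writing $d_I=M\|\bar\Phi_I-\nu_E\|$, we conclude that at most $C(1+d)$ arcs have $d_I\le d$.

Second, some arc $I^*$ contains a direction that exposes $\nu_E$, because these directions form a nonempty open set. For this arc, (2) and (11) give

$$L(\Phi_{I^*})\le\big(D(w_1)+D(w_2)\big)/\sin\beta\le2/M.$$

The estimator returns $\bar\Phi_I$ for an arc with the smallest total mismatch on all $M$ demonstrations. By (6), the total mismatch of $I^*$ is at most $4+x$, except with probability $e^{-x}$. Lemma 1 gives $d_I/M\le4L(\Phi_I)+3\gamma^H$. If $d_I\ge6M\gamma^H$, then $L(\Phi_I)\ge d_I/(8M)$, and (6) yields

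$$\Pr(S_{\Phi_I}\le4+x)\le\exp(4+x-d_I/16).$$

Sum this over the arcs with $d_I\ge\max\{6M\gamma^H,C'x\}$, grouping them by $\lfloor d_I\rfloor$. By the counting bound, the sum is at most $e^{-x}$ when the absolute constant $C'$ is large enough. □

## 5. Error analysis

### 5.1. A lower bound for three or more features

The logarithm and the exceptional set in Theorem 1 both become necessary with a third feature. In the next theorem, the expert for $w$ takes the first optimal action in each state.

**Theorem 3.** *There are absolute constants $c,\rho_0>0$ with the following property. For all $k\ge3$, $M\ge2$, $H\ge1$, $\gamma\in[1/2,1)$ and $\rho\in(0,\rho_0]$, there is an MDP\R with $k$ features in which every estimator satisfies*

$$\Pr\Big(\|\hat\nu-\nu_E\|\ge c\sqrt{\Lambda_0/M}\Big)\ge c$$

*for a set of directions $w$ of measure greater than $\rho$.*

**Proof.** *Parameters.* Let $\bar\rho=10^6\rho$, and choose $\rho_0$ so that $\bar\rho\le1/256$. Set

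$$d=\min\{k-2,M\},\qquad b=\Big\lfloor\min\Big\{\frac Md,\ \frac18\log_2\frac M{d\bar\rho}\Big\}\Big\rfloor\ge1,\qquad m=db,$$

$$J=2^{b+1},\qquad W=\lceil4M/m\rceil,\qquad p=\frac1{Wm},\qquad\epsilon=\frac{\bar\rho}W .$$

Since $m\le M$ and $b^2J^4\le2^{8b}$, we have

$$\frac1{5M}\le p\le\frac1{4M},\qquad b\epsilon J^4\le\frac14 . \tag{12}$$

*Digit functions.* Call the intervals $[2n/J,(2n+1)/J]$, $0\le n<2^b$, *plateaus*. For $1\le j\le b$, let $g_j$ equal $+1$ or $-1$ on the $n$-th plateau, according to the $j$-th binary digit of $n$. Interpolate linearly between the plateaus, and extend by constants at both ends. The slope of $g_j$ jumps by at most $2J$, so

$$g_j(u)=a_0+\sum_{n=1}^{J-2}a_n|u-n/J|,\qquad|a_0|\le1,\quad|a_n|\le J .$$

Separating the positive and negative coefficients gives $g_j=g_j^+-g_j^-$. Each part is a nonnegative combination of $1$ and the functions $|u-n/J|$, with total weight at most $J^2$. In particular, $0\le g_j^\pm\le J^2$ on $[0,1]$.

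*Thresholds.* Place closed *blocks* of length $2\epsilon J^2$ on the half-line, starting at $0$ and separated by gaps of length $4\epsilon J^2$. Divide each block into $J^2$ equal intervals. The $W$ smallest midpoints of these intervals are the *thresholds*. The blocks containing them lie in $[0,6\epsilon W+2\epsilon J^2]\subset[0,1]$.

*The process.* For $w_0>0$, write $w=w_0(1,y,u_1,\dots,u_{k-2})$. Let $\psi$ be an affine function of $(y,u)$ whose coefficient vector, including the constant term, has norm at most $2$. An absorbing state *labelled* $\psi$ has $(1-\gamma)/2$ times that vector as its features. An absorbing state labelled $|\psi|$ offers a choice between these features and their negatives. In both cases, the optimal value is $w_0/2$ times the label. Actions are duplicated as needed so that all states have equally many.

There is a *decision state* $(\theta,i,j)$ for each threshold $\theta$, each $i\le d$ and each $j\le b$. It has initial probability $p$ and zero features. Let $[\theta_-,\theta_+]$ be the block of $\theta$. The state has four actions, which lead to absorbing states with the following expected labels:

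$$
\begin{aligned}
\text{inner}^+&:\ \tfrac12(y-\theta)+\epsilon g_j^+(u_i), &\qquad \text{outer}^+&:\ \tfrac12(y-\theta)+\tfrac12(y-\theta_+),\\
\text{inner}^-&:\ \tfrac12(\theta-y)+\epsilon g_j^-(u_i), & \text{outer}^-&:\ \tfrac12(\theta-y)+\tfrac12(\theta_--y).
\end{aligned}
$$

An outer action moves to each of its two labels with probability $1/2$. The action inner$^\pm$ has three branches:

- with probability $1/2$, it moves to the label $\pm(y-\theta)$;
- with probability $1/2-\epsilon J^2$, it moves to the label $0$;
- with probability $\epsilon J^2$, it moves to a random label among $0$, $1$ and $|u_i-n/J|$, with mean $g_j^\pm(u_i)/J^2$.

The transition probabilities do not depend on $w$. We give each trajectory an independent *flag*, raised with probability $\epsilon J^2$, which decides whether an inner action would take the third branch.

*The expert's choices.* Draw $w$ from the standard Gaussian law, so that its direction is uniform. Let $\mathcal E$ be the event that $w_0\in[1,2]$ and $|y-\theta^*|\le\epsilon/2$ for some threshold $\theta^*$. Given $w_0\in[1,2]$, the variables $y,u_1,\dots,u_{k-2}$ are independent, and each has density at least $1/10$ on $[0,1]$. Since $\Pr(1\le w_0\le2)>1/10$, we get $\Pr(\mathcal E)\ge\bar\rho/100$. From now on we condition on values of $(w_0,y)$ in $\mathcal E$.

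The plateaus have total length $1/2$. We can therefore sample each $u_i$ from a mixture which, with probability $1/20$, uses the uniform law on the plateaus. In that case we call $i$ *clean*. The digits $g_1(u_i),\dots,g_b(u_i)$ of a clean index are independent uniform signs. For clean $i$, the expert acts in $(\theta,i,j)$ as follows.

- If $\theta$ and $\theta^*$ are in different blocks, it takes the outer action with the sign of $y-\theta$. Indeed, the second term of that action is at least $2\epsilon J^2$, which exceeds $\epsilon g_j^\pm(u_i)$.
- If they are in the same block, each inner action beats the corresponding outer action. The difference between the two inner actions is $y-\theta+\epsilon g_j(u_i)$. For $\theta\ne\theta^*$ we have $|y-\theta|\ge3\epsilon/2$, so the expert follows the sign of $y-\theta$. For $\theta=\theta^*$, it follows the digit $g_j(u_i)$.

*Hidden digits.* Call $i$ *exposed* if a flagged trajectory starts in some state $(\theta,i,j)$ with $\theta$ in the block of $\theta^*$. By (12), this has probability at most $Mp\cdot bJ^2\cdot\epsilon J^2\le1/4$.

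Call $(i,j)$ *hidden* if $i$ is clean and not exposed, and no trajectory starts in $(\theta^*,i,j)$. Since $Mp\le1/4$, each pair is hidden with probability at least $1/40$. The number $Z\le m$ of hidden pairs therefore satisfies $\Pr(Z\ge m/80)\ge1/80$.

Give the learner the following information:

- the values $w_0$ and $y$, and the set of clean indices;
- the initial states, the flags, and all the random numbers used for the transitions;
- the value $u_i$ for every index that is exposed, not clean, or larger than $d$;
- every digit of a clean index that is not hidden.

By the description of the expert's choices, this information determines the demonstrations. Which pairs are hidden does not depend on the values of the clean coordinates, so the hidden digits remain independent uniform signs.

The information also determines the expert's action in every decision state, except in the states $(\theta^*,i,j)$ with $(i,j)$ hidden. Consequently, the coordinate of $\nu_E$ associated with $y$ equals a known number plus $(p\gamma/4)X$, where $X$ is a sum of $Z$ independent signs.

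Conditionally, $X$ is symmetric, $\mathbb EX^2=Z$ and $\mathbb EX^4\le3Z^2$. By the Paley–Zygmund inequality, each of the events $X\ge\sqrt Z/2$ and $X\le-\sqrt Z/2$ has probability at least $3/32$. Given $\mathcal E$, every estimator thus has error at least

$$(p\gamma/8)\sqrt{m/80}\ \ge\ c\sqrt m/M \tag{13}$$

with probability at least $(3/32)(1/80)>10^{-3}$. The weights $w$ for which this error has probability at least $1/2000$ then have measure at least $\Pr(\mathcal E)/2000>\rho$.

If $M<k$, then $m\ge M/2$, and (13) proves the theorem. If $M\ge k$, then

$$m\ge c\min\{M,\ k\log(M/(k\rho))\}.$$

Since $\log(M/\rho)=\log(M/(k\rho))+\log k$, this also settles the case of bounded $k$. For large $k\le M$, it remains to obtain (13) with $m\ge c\min\{M,k\log k\}$ in a second process. We then use whichever process gives the larger bound.

*The second process.* Let $k'=\lfloor k/2\rfloor$ and $d=k-1-k'$. Write $w=w_0(1,z,u_1,\dots,u_d)$ with $z\in\mathbb R^{k'}$. Draw two sets $\mathcal X^+$ and $\mathcal X^-$, each of $N=\lfloor e^{c'k}\rfloor$ independent $\mathcal N(0,I/k')$ vectors, and put

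$$\psi^\pm(z)=\max_{q\in\mathcal X^\pm}q^Tz .$$

For a small absolute constant $c'$ and large $k$, chi-square tail bounds and a union bound show that, with probability at least $3/4$, all these vectors have norm at most $2$ and pairwise distances at least $1$.

The maximum of $N$ independent standard Gaussians has variance at most $C/\log N$ [2]. For a fixed argument, $\psi^+$ and $\psi^-$ are independent and identically distributed. Averaging over the two sets and the standard Gaussian vector $w_0z$ therefore gives

$$\mathbb E\big(\psi^+(w_0z)-\psi^-(w_0z)\big)^2\le C/k .$$

By Markov's inequality, we can fix sets that satisfy the norm and distance conditions, and for which this expectation is at most $2C/k$. Let $\epsilon=2\sqrt{C/k}$. Since $w_0z$ is independent of $w_0$, the event

$$\mathcal E=\{w_0\in[1,2],\ |\psi^+(z)-\psi^-(z)|\le\epsilon\}$$

has probability at least $1/20$.

Let $b$ be the largest integer with $db\le M$ and $b\epsilon J^4\le1/4$, where $J=2^{b+1}$. For large $k$ we have $b\ge1$ and $m=db\ge c\min\{M,k\log k\}$. Use $m$ decision states $(i,j)$, each with initial probability $p=1/(4M)$, and put the remaining initial mass on the label $0$. Add two absorbing states with labels $\psi^\pm(z)$, whose actions are indexed by $\mathcal X^\pm$. Each decision state has only the two inner actions, with expected labels

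$$\tfrac12\psi^\pm(z)+\epsilon g_j^\pm(u_i).$$

On $\mathcal E$, the expert follows the digit $g_j(u_i)$ for every clean $i$.

Repeat the hidden-digit argument, revealing $z$ in place of $y$. An index $i$ is now exposed if a flagged trajectory starts in some $(i,j)$, which has probability at most $Mpb\epsilon J^2\le1/4$. Let $q^\pm\in\mathcal X^\pm$ be the maximizers selected by the expert, which are determined by $z$. The $z$-coordinates of $\nu_E$ equal a known vector plus $(p\gamma/8)(q^+-q^-)X$. Since $\|q^+-q^-\|\ge1$, we obtain the error $c\sqrt m/M$ with probability at least $1/2000$, on a set of measure at least $1/40000>\rho_0$. □

In the first process with $k=3$, the optimal policies realize all $2^b$ patterns of inner actions on $b$ states, as announced in the introduction. For $\rho$ small enough we have $b=M$, and the error is of order $M^{-1/2}$. Ties play no role here. The four actions have different slopes in $y$, so for almost every $w$ with $w_0>0$ the optimal policy is unique, apart from duplicated actions.

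### 5.2. The exact rate

**Theorem 4.** *For all $k\ge2$, $M\ge2$, $H\ge1$, $\gamma\in[1/2,1)$ and $\rho\in(0,\rho_0]$, the risk $\mathcal R(k,M,H,\gamma,\rho)$ is bounded above and below by absolute constant multiples of (1).*

**Proof.** The upper bounds follow by integrating the tails in Theorem 1, with $\kappa=0$, and in Theorem 2. For $k=2$, take $\mathcal B$ to be the finite set of edge normals of $Q$.

Since (4) is a supremum over processes, each term of (1) may be bounded below separately. Theorem 3 gives the second term for $k\ge3$. For the remaining terms, use one absorbing state with a choice between the features $\pm(1-\gamma)(1,0,\dots,0)$, and give all other states zero features. Both signs of the first weight occur outside $\mathcal B$, because $\rho<1/2$.

If this state follows a chain of $H$ states, it is never observed. The two possible values of $\nu_E$ are at distance $2\gamma^H$, so the risk is at least $\gamma^H$. If instead it is isolated and has initial probability $1/(2M)$, it is missed with probability at least $1/2$. The two possible values are at distance $1/M$, so the risk is at least $1/(4M)$. □

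### 5.3. The reward error in maximum margin planning

We can now strengthen the reward error bound of [3, Theorem 3].

**Theorem 5.** *Let $\hat\nu$ be the output of Algorithm 1, and let the expert be optimal for a direction outside the set $\mathcal B$ of Theorem 1 with $\kappa=0$. For every deviation cost $l$, every $\lambda>0$, and every $\epsilon$ with $\zeta=\lambda\epsilon-3\gamma^H>0$,*

$$\Pr(\|\Delta w\|>\epsilon)\le4\exp\left(-c\min\Big\{M\zeta,\ \frac{M^2\zeta^2}{\min\{M,\,k\log(M/\rho)\}}\Big\}\right). \tag{14}$$

*Conversely, if $\lambda>4$, every MDP\R has a fixed $\{0,1\}$-valued cost $l$ for which estimating $w(\nu_E)$ with error $\epsilon$ is equivalent to estimating $\nu_E$ with error $\lambda\epsilon$.*

**Proof.** The optimality condition for (3) is $\nu-\lambda w(\nu)\in\partial V_l(w(\nu))$. Since $V_l$ is convex, its subdifferential is monotone, and so $(\hat\nu-\nu_E-\lambda\Delta w)^T\Delta w\ge0$. This gives the standard stability bound

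$$\|\Delta w\|\le\|\hat\nu-\nu_E\|/\lambda . \tag{15}$$

Applying Theorem 1 with $x=c\min\{M\zeta,M\zeta^2/\Lambda_0\}$ proves (14).

For the converse, fix a deterministic policy $\pi_0$ and put $l(s,a)=\mathbf 1\{a=\pi_0(s)\}$. A one-step deviation from $\pi_0$ loses $1$ in the reward $l$ and gains at most $2\|w\|$ in the reward $w^Tf$. Thus $\pi_0$ is optimal when $\|w\|\le1/2$, and on this ball $V_l(w)=(1-\gamma)^{-1}+w^T\nu_{\pi_0}$. The point $(\nu_E-\nu_{\pi_0})/\lambda$ lies in the interior of the ball and is stationary for (3). Hence $w(\nu_E)=(\nu_E-\nu_{\pi_0})/\lambda$, where $\nu_{\pi_0}$ is known. □

Consequently, (1) divided by $\lambda$ bounds the expected reward error up to a constant, with the estimator of Theorem 2 when $k=2$. Under the conditions of Theorem 4 and for $\lambda>4$, no estimator improves this rate uniformly over processes and costs.

## 6. Discussion

For a fixed number of features and long demonstrations, the Hoeffding bound of [3] asks for $M$ of order $\zeta^{-2}$ to reach a feature error $\zeta$. In (14), $M$ of order $\zeta^{-1}\sqrt{\log(1/(\zeta\rho))}$ is enough at constant confidence, whatever the size of the state space. The gain also carries over to policies. The projection of $\hat\nu$ onto $Q$ is the feature vector of a policy whose value is within $\|\hat\nu-\nu_E\|$ of the expert's, simultaneously for all unit weight vectors.

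The lower bound shows why this is harder than performing well under the expert's own reward. A wrong guess of a hidden digit costs only $O(\epsilon)$ per visit under that reward, where $\epsilon$ tends to zero with $\rho$ in the first process. The same guess changes the accumulated features by a constant amount per visit.

Our results are statistical. Algorithm 1 examines $(M/\rho)^{O(k)}$ guides, each defined by an integral of optimal value functions, and we have not tested it experimentally. The constants, in particular $\rho_0$, have not been optimized. As in [3], the reward error is measured with the deviation cost held fixed. The lower bounds concern optimal experts, and we do not claim that the dependence on $\kappa$ in Theorem 1 is sharp.

## 7. Conclusion and future work

We determined how much known dynamics and an optimal expert can reduce the error in the expected feature values, and hence in the MMP reward. With two features, the rate improves from $M^{-1/2}$ to $1/M$ for every uniquely optimal expert. With three or more, it improves to $\sqrt{k\log(M/\rho)}/M$, whenever this is smaller, for all but a fraction $\rho$ of the reward directions. Both rates are optimal up to constants.

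Two questions remain open. The first is to identify processes in which a good guide can be found in time polynomial in $k$. The second is how accurately the dynamics must be known, since errors in the transition model bias the correction (5).
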